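# A Short Route to Higher-Order Riemannian Complexity: One Estimate and One Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutman and Lobo proved that $p$-th order adaptive regularization on a Riemannian manifold reaches first- and second-order stationary points at the Euclidean rates. We derive both of their complexity theorems, with the same explicit constants, from one estimate and one potential function. We also verify the assumptions of these theorems from derivative bounds, without a covariant Faà di Bruno formula, the Sasaki metric, or higher-order retractions. As a result, the second-order rate holds for arbitrary retractions.

## 1 Introduction

We seek approximate stationary points of
$$\min_{x\in\mathcal M} f(x),$$
where $\mathcal M$ is a Riemannian manifold and $f$ is a possibly nonconvex function with derivatives available up to order $p$. The main result of Gutman and Lobo [10, Theorems 3.4 and 3.6] concerns their $p$-th order Riemannian Adaptive Regularization ($p$-RAR) method. Under smoothness assumptions with constants $L_1$ and $L_2$, it reaches first- and second-order stationarity in, respectively,
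$$\mathcal O\left[\left(\frac{L_1}{\epsilon_1}\right)^{\frac{p+1}{p}}\right]\quad\text{and}\quad \mathcal O\left[\max\left\{\left(\frac{L_1}{\epsilon_1}\right)^{\frac{p+1}{p}},\left(\frac{L_2}{\epsilon_2}\right)^{\frac{p+1}{p-1}}\right\}\right]\tag{1}$$
iterations. Their proof treats the two orders separately and imports its counting lemmas from the Euclidean theory. They then build a tensor calculus on the double tangent bundle to verify the assumptions. This prompts a question:

> *How much of this apparatus do the rates require?*

We show that little of it is needed. The product rule and Taylor's theorem are the only analytic tools below, and no proof relies on a result from the optimization literature.

The Euclidean first-order rate is due to Birgin et al. [2], and a matching lower bound appears in [4]. Cartis, Gould, and Toint [6] obtained the second-order rate, and Agarwal et al. [1] treated manifolds for $p=2$. The shortest earlier analysis we know is the Euclidean one in [6]. It uses five lemmas: model decrease, a parameter bound, a gradient estimate, an eigenvalue estimate, and a count of unsuccessful iterations. We keep the first two, which take a few lines. One inequality replaces the two estimates, and a potential removes the separate count. Like [10], we prove upper bounds only.

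| Task | Gutman and Lobo [10] | This paper |
|---|---|---|
| Relate increments to stationarity | Lemmas 3.3 and 3.5 | Lemma 3.1 |
| Count iterations | Lemmas 3.1 and 3.2 (proofs left to [2]), Theorems 3.4 and 3.6 | Theorem 3.2 |
| Bound pullback derivatives | Results 4.1–4.3 and 4.5–4.8, three appendix proofs | Lemma 4.1 |
| Verify the assumptions | Results 4.9–4.14, with a $p$-th order retraction for $L_2$ | Theorem 4.2, any retraction |

**Table 1.** The components of the two analyses. The first two rows make up the proof of (1).

### 1.1 Contributions Summary & Paper Outline

- **Simplified Theory, Part I: Iteration Complexity** (Section 3). This section is a complete proof of both bounds in (1). We measure gradients and Hessians by the same maximum over the unit ball, a homogeneous relative of the criticality measures in [6, 7]. Changing tangent spaces then amounts to an inclusion of balls. We count iterations with a potential that falls at every step, a technique taken from Curtis and Scheinberg [9, Section 4].

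- **Simplified Theory, Part II: Smoothness Constants** (Section 4). This section derives all assumptions of Part I from derivative bounds. The classical method of majorants replaces the combinatorics, and the first-order estimate of Part I replaces the theory of higher-order retractions. This also repairs a gap, since the formula for $L_2$ in [10, Theorem 4.14] fails on the sphere.

Section 2 fixes notation, and Section 5 concludes.

## 2 Notation

The manifold $\mathcal M$ is finite-dimensional, and $f\in C^p(\mathcal M)$ is bounded below by $f^*$. We write $\nabla^kf_x$ for the $k$-th covariant derivative, a $k$-linear form on $\mathcal T_x\mathcal M$. Multilinear maps carry the operator norm. For a linear map $S$ and a form $T$, we set $S^*T=T[S\,\cdot,\dots,S\,\cdot]$.

### 2.1 Retractions and Vector Transports

A retraction is a smooth map $R:\mathcal{TM}\to\mathcal M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $d(R_x)_0=\mathrm{Id}$. It is *second-order* if every curve $c(t)=R_x(tw)$ has covariant acceleration $c''(0)=0$. The pullback of $f$ is $\hat f_x=f\circ R_x$, and $P_x$ is its Taylor polynomial of degree $p$ at $0$.

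Always $D\hat f_x(0)=\nabla f_x$. For $p\ge2$, the identity $(f\circ c)''=\nabla^2f[c',c']+\nabla f[c'']$ gives
$$D^2\hat f_x(0)=\nabla^2f_x\quad\text{if $R$ is second-order or }\nabla f_x=0.\tag{2}$$

A vector transport provides a linear map $\mathrm{VT}_v:\mathcal T_x\mathcal M\to\mathcal T_{R(v)}\mathcal M$ for each $v\in\mathcal T_x\mathcal M$. We use no other part of its definition.

### 2.2 A Common Measure of Stationarity

The *defect* of a $j$-linear form $T$ on an inner product space is
$$\chi(T)=\max_{\|w\|\le1}\big(-T[w,\dots,w]\big).$$
It equals $\|T\|$ for a linear form, and $\max\{0,-\lambda_{\min}(T)\}$ for a symmetric bilinear form. If $S$ is a linear map between spaces of equal dimension with smallest singular value $\sigma_{\min}(S)\ge b>0$, then
$$b^j\chi(T)\le\chi(S^*T)\le\chi(T')+\|S^*T-T'\|\tag{3}$$
for every $j$-linear form $T'$ on the domain of $S$. The first inequality holds because the image of the unit ball under $S$ contains the ball of radius $b$. The second is immediate from the definition.

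## 3 Simplified Theory, Part I: Iteration Complexity

In this section, we prove both bounds in (1) at once. We first restate the method and its assumptions in terms of $\chi$.

### 3.1 The Method and Its Assumptions

Fix the mode $q\in\{1,2\}$, with $q\le p$, and tolerances $\epsilon_j>0$. Call $x$ *stationary* if $\chi(\nabla^jf_x)\le\epsilon_j$ for $1\le j\le q$. This means $\|\operatorname{grad}f(x)\|\le\epsilon_1$ and, when $q=2$, also $\lambda_{\min}[\operatorname{Hess}f(x)]\ge-\epsilon_2$.

**Algorithm 1** ($p$-RAR [10]). The data are $x_0\in\mathcal M$ and parameters
$$\theta>0,\qquad 0<\alpha_{\min}\le\alpha_0,\qquad 0<\eta_1\le\eta_2<1,\qquad 0<\gamma_1<1<\gamma_2<\gamma_3.$$
For $i=0,1,\dots$, stop if $x_i$ is stationary, and otherwise do the following.

1. Let $m_i(v)=P_{x_i}(v)+\frac{\alpha_i}{p+1}\|v\|^{p+1}$. Choose $v_i\in\mathcal T_{x_i}\mathcal M$ with
$$m_i(v_i)\le m_i(0),\qquad \chi\big(D^jm_i(v_i)\big)\le\theta\|v_i\|^{p+1-j}\quad(1\le j\le q).\tag{4}$$
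2. Let $\Delta_i=f(x_i)-P_{x_i}(v_i)$ and $\rho_i=[f(x_i)-f(R(v_i))]/\Delta_i$.
3. If $\rho_i\ge\eta_1$, the iteration is *successful* and $x_{i+1}=R(v_i)$. Otherwise $x_{i+1}=x_i$. Choose
$$\alpha_{i+1}\in\begin{cases}[\max\{\alpha_{\min},\gamma_1\alpha_i\},\alpha_i],&\rho_i\ge\eta_2,\\ [\alpha_i,\gamma_2\alpha_i],&\eta_1\le\rho_i<\eta_2,\\ [\gamma_2\alpha_i,\gamma_3\alpha_i],&\rho_i<\eta_1.\end{cases}$$

Any global minimizer of $m_i$ satisfies (4). The zero vector does not, since by (2) the point $x_i$ would then be stationary. Thus $s_i:=\|v_i\|>0$, and the first condition in (4) reads
$$\Delta_i\ge\frac{\alpha_i}{p+1}s_i^{p+1}>0.\tag{5}$$

**Assumptions.** There are constants $L_j,b>0$ and $r\in(0,\infty]$ such that, at every iteration,
$$f(R(v_i))-P_{x_i}(v_i)\le\frac{L_1}{p+1}s_i^{p+1},\tag{M}$$
and, whenever $s_i\le r$,
$$\sigma_{\min}(\mathrm{VT}_{v_i})\ge b,\tag{S}$$
$$\big\|\mathrm{VT}_{v_i}^*\nabla^jf_{R(v_i)}-D^jP_{x_i}(v_i)\big\|\le p^{j-1}L_j\,s_i^{p+1-j}.\tag{T$_j$}$$

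The hypotheses of [10, Theorems 3.4 and 3.6] imply these conditions for $1\le j\le q$. Indeed, (M) is their majorization smoothness and (S) is their short-step lower bound. Their two transport-based smoothness conditions are (T$_1$) and (T$_2$), imposed on all increments and with the smaller constants $\frac{p}{p+1}L_1$ and $\frac{p(p-1)}{p+1}L_2$. They write $D^j\hat f_{R(v_i)}(0)$ in place of $\nabla^jf_{R(v_i)}$. The two agree by Section 2.1, because they take $R$ to be second-order when $q=2$.

### 3.2 First- and Second-Order Convergence Guarantees

The proof has two steps. First, a short increment lands on a point of small defect. Second, every iteration before the last lowers a nonnegative potential by at least one.

**Lemma 3.1** (Increment-to-Defect Bound). *Let $1\le j\le q$, and assume* (S) *and* (T$_j$). *If $s_i\le r$, then*
$$b^j\chi\big(\nabla^jf_{R(v_i)}\big)\le\big[\theta+p^{j-1}(L_j+\alpha_i)\big]s_i^{p+1-j}.$$

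*Proof.* Let $u=v_i/s_i$. At $v_i$, the regularizer $m_i-P_{x_i}$ has gradient $\alpha_is_i^pu$ and Hessian $\alpha_is_i^{p-1}(\mathrm{Id}+(p-1)uu^\top)$. Its $j$-th derivative therefore has norm $p^{j-1}\alpha_is_i^{p+1-j}$, so (T$_j$) gives
$$\big\|\mathrm{VT}_{v_i}^*\nabla^jf_{R(v_i)}-D^jm_i(v_i)\big\|\le p^{j-1}(L_j+\alpha_i)s_i^{p+1-j}.$$
Now apply (3) with $S=\mathrm{VT}_{v_i}$ and $T'=D^jm_i(v_i)$, and bound $\chi(T')$ by (4). ∎

**Theorem 3.2** (First- and Second-Order Complexity Bound). *Assume* (M), (S), *and* (T$_j$) *for $1\le j\le q$. Define*
$$\alpha_{\max}=\max\left\{\alpha_0,\frac{\gamma_3L_1}{1-\eta_2}\right\},\qquad C_j=\theta+p^{j-1}(L_j+\alpha_{\max}),$$
$$B=\min\left\{r,\ \min_{1\le j\le q}\left(\frac{b^j\epsilon_j}{C_j}\right)^{\frac1{p+1-j}}\right\}.$$
*If $p$-RAR reaches $x_\ell$ and does not stop there, then*
$$\ell\le\frac{(p+1)[f(x_0)-f^*]}{\eta_1\alpha_{\min}}\cdot\frac{1-\log_{\gamma_2}\gamma_1}{B^{p+1}}+\log_{\gamma_2}\frac{\alpha_{\max}}{\alpha_0}.\tag{6}$$
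*In particular, the numbers of iterations and oracle calls obey* (1).

*Proof.* Dividing (M) by $\Delta_i$ and using (5) gives $1-\rho_i\le L_1/\alpha_i$. The parameter increases only when $\rho_i<\eta_2$, hence only when $\alpha_i<L_1/(1-\eta_2)$, and then by a factor of at most $\gamma_3$. So (M) and the update rule yield
$$\alpha_{\min}\le\alpha_i\le\alpha_{\max}\quad\text{for all }i.\tag{7}$$
By Lemma 3.1, it follows that $R(v_i)$ is stationary whenever $s_i\le B$.

Let $\delta=\eta_1\alpha_{\min}B^{p+1}/(p+1)$ and $\kappa=1-\log_{\gamma_2}\gamma_1$, and define
$$\Phi_i=\frac\kappa\delta\,[f(x_i)-f^*]+\log_{\gamma_2}\frac{\alpha_{\max}}{\alpha_i}\ \ge0.$$
Fix $i<\ell$.

- If iteration $i$ is unsuccessful, the first term is unchanged and the second falls by at least $1$.
- If it is successful, then $R(v_i)=x_{i+1}$ is not stationary, so $s_i>B$. By (5), $f$ falls by at least $\eta_1\Delta_i\ge\delta$, so the first term falls by at least $\kappa$. The second rises by at most $\kappa-1$, because $\alpha_{i+1}\ge\gamma_1\alpha_i$.

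Hence $0\le\Phi_\ell\le\Phi_0-\ell$, which is (6). Finally, each iteration calls each derivative oracle at most once, and $B^{-(p+1)}$ is the largest of $r^{-(p+1)}$ and the numbers $(C_j/(b^j\epsilon_j))^{(p+1)/(p+1-j)}$. ∎

Inequality (6) is exactly the explicit bound that Gutman and Lobo prove and abbreviate as (1). As in their paper, the $\mathcal O$-notation refers to small tolerances. It suppresses $p$, $f(x_0)-f^*$, $r$, $b$, the algorithm's parameters, and the ratios $C_j/L_j$. Thus $q=1$ gives [10, Theorem 3.4], and $q=2$ gives [10, Theorem 3.6] together with the case $p=2$. This completes the proof of the main result.

## 4 Simplified Theory, Part II: Smoothness Constants

In this section, we derive the assumptions of Theorem 3.2 from separate derivative bounds on $f$ and $R$. Throughout, $f\in C^{p+1}(\mathcal M)$ and $R$ is any retraction. The transport is $\mathrm{VT}_v=J_v:=d(R_x)_v$.

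The base point $x$ stays fixed within an iteration, so covariant derivatives along curves suffice. Let $Z(v)\in\mathcal T_{R(v)}\mathcal M$ depend smoothly on $v\in\mathcal T_x\mathcal M$. Write $\mathrm D_wZ(v)$ for the covariant derivative of $Z(v+tw)$ along $t\mapsto R(v+tw)$ at $t=0$. Define the multilinear maps
$$R^{(k)}_v[w_1,\dots,w_k]=\mathrm D_{w_k}\cdots\mathrm D_{w_2}(J_vw_1),$$
so that $R^{(1)}_v=J_v$.

**Definition** ($(F,A)$-Bounded). The pair $(f,R)$ is *$(F,A)$-bounded* on $\mathcal V\subseteq\mathcal{TM}$, where $F,A>0$, if
$$\|\nabla^kf_{R(v)}\|\le k!\,F\quad\text{and}\quad\|R^{(k)}_v\|\le k!\,A\qquad(v\in\mathcal V,\ 1\le k\le p+1).$$
In this case we put $K=FA(1+A)^p$.

### 4.1 Pullback Derivatives via Majorants

To bound a derivative of $f\circ R_x$, we need not know which terms the chain rule produces. It is enough that they are the same as in one variable. This is Cauchy's method of majorants; see [11, Section 1.4] for the one-variable estimate.

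**Lemma 4.1** (Majorant Bound). *If $(f,R)$ is $(F,A)$-bounded on $\mathcal V$, then $\|D^{p+1}\hat f_x(v)\|\le(p+1)!\,K$ for all $v\in\mathcal V\cap\mathcal T_x\mathcal M$.*

*Proof.* Differentiate $\hat f_x$ successively along unit vectors $w_1,\dots,w_{p+1}$, using the product rule
$$\partial_w\big(\nabla^kf[Z_1,\dots,Z_k]\big)=\nabla^{k+1}f[Z_1,\dots,Z_k,J_vw]+\sum_{a=1}^k\nabla^kf[Z_1,\dots,\mathrm D_wZ_a,\dots,Z_k].\tag{8}$$
The result is a sum of terms $\nabla^kf\big[R^{(n_1)}_v[\cdots],\dots,R^{(n_k)}_v[\cdots]\big]$ with $n_1+\dots+n_k=p+1$. The list of tuples $(n_1,\dots,n_k)$, counted with multiplicity, depends only on $p$. Each term has absolute value at most $k!\,F\prod_a(n_a!\,A)$.

Now let $\varphi(y)=Fy/(1-y)$ and $\psi(t)=At/(1-t)$. Then $\psi(0)=0$, and $\varphi^{(k)}(0)=k!\,F$ and $\psi^{(k)}(0)=k!\,A$ for $k\ge1$. Differentiating $\varphi\circ\psi$ by the same rule produces the same list of tuples. The sum of our upper bounds is therefore $(\varphi\circ\psi)^{(p+1)}(0)$. Since
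$$\varphi(\psi(t))=\frac{FAt}{1-(1+A)t},$$
this derivative equals $(p+1)!\,FA(1+A)^p$. ∎

### 4.2 Smoothness Constants for Arbitrary Retractions

For $y=R_x(v)$, the first two applications of (8) give the familiar identities (compare [1, Lemma 5])
$$D\hat f_x(v)=J_v^*\nabla f_y,\qquad D^2\hat f_x(v)=J_v^*\nabla^2f_y+\nabla f_y\circ R^{(2)}_v.\tag{9}$$
Only the last term separates (T$_2$) from Taylor's theorem. Gutman and Lobo aim to make its factor $R^{(2)}_v$ small by using a $p$-th order retraction. We use the other factor, which Lemma 3.1 has already shown to be small.

**Theorem 4.2** (Smoothness at the Increments). *Suppose $(f,R)$ is $(F,A)$-bounded on $\mathcal V=\{tv_i: t\in[0,1],\ i\ge0\}$. Then the assumptions of Theorem 3.2, and hence the bound* (6), *hold with*
$$r=\frac1{4A},\qquad b=\frac12,\qquad L_1=(p+1)K,\qquad L_2=L_1+\frac{C_1}p,$$
*where $C_1=\theta+L_1+\alpha_{\max}$ as before.*

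*Proof.* Fix an iteration and drop its index. Lemma 4.1 and Taylor's theorem on the segment $[0,v]$ give
$$\|D^j\hat f_x(v)-D^jP_x(v)\|\le\frac{(p+1)!}{(p+1-j)!}\,K\,s^{p+1-j}\qquad(0\le j\le q).\tag{10}$$
The case $j=0$ yields (M), and hence (7). By (9), the case $j=1$ yields (T$_1$).

Now let $s\le r$. For a unit vector $w$, the field $t\mapsto J_{tv}w$ along $t\mapsto R(tv)$ has length $1$ at $t=0$. Its covariant derivative $R^{(2)}_{tv}[w,v]$ has length at most $2As\le\frac12$ on $[0,1]$. Hence $\|J_vw\|\ge\frac12$, which is (S).

Finally, let $q=2$. Lemma 3.1 now applies with $j=1$ and gives $\|\nabla f_y\|\le2C_1s^p$. The last term of (9) therefore has norm at most
$$2C_1s^p\cdot2A\le C_1s^{p-1}.$$
Adding (10) for $j=2$, we obtain
$$\|J_v^*\nabla^2f_y-D^2P_x(v)\|\le(pL_1+C_1)s^{p-1},$$
which is (T$_2$). ∎

Compactness makes the constants finite. The increment bound in the next proof is a simple form of [5, Lemma 3.2].

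**Corollary 4.3** (Compact Case). *Suppose the iterates lie in a compact set $X$, as happens when $\{f\le f(x_0)\}$ is compact. Then, for every retraction,* (6) *holds with $L_1,L_2,r,b$ depending only on $f$, $R$, $X$, $p$, and the parameters $\theta,\alpha_0,\alpha_{\min},\eta_2,\gamma_3$.*

*Proof.* Let $G=\max_{x\in X}\sum_{k=1}^p\|D^k\hat f_x(0)\|/k!$. If $s_i\ge1$, then (5) gives $\alpha_{\min}s_i^{p+1}/(p+1)\le\Delta_i\le Gs_i^p$. So $\mathcal V$ lies in the compact set of tangent vectors over $X$ of length at most $\max\{1,(p+1)G/\alpha_{\min}\}$. By continuity, $(f,R)$ is $(F,A)$-bounded on that set for some $F$ and $A$, and Theorem 4.2 applies. ∎

### 4.3 Comparison with Prior Analyses

The maps $R^{(k)}_v$ are the restrictions to vertical vectors of the tensors used in [10]. Their seminorms of $f$ and $R$ can therefore serve as $F$ and $A$, and Lemma 4.1 recovers [10, Corollary 4.8] with the same constant. Our $L_1$ is $p+1$ times the value stated in [10, Theorem 4.11], with the factor coming from (10).

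It is known that a small gradient suppresses the last term of (9). Boumal, Absil, and Cartis use this at $v=0$ [3, Section 3.5], and Criscitiello and Boumal use it for the exponential map [8, Theorem 2.7 and the comments after it]. What we add is that the gradient is of order $\|v\|^p$ after a short $p$-RAR increment, which is one power more than (T$_2$) requires.

The restriction to increments is necessary. In the version dated January 29, 2026, [10, Theorem 4.14] asserts (T$_2$) for $p$-th order retractions on any set that is star-shaped about the zero section, with a constant that is finite on compact sets. The next example shows that this fails for every $p\ge3$.

**Example.** Let $\mathcal M$ be the unit sphere in $\mathbb R^3$ and $R=\operatorname{Exp}$, which is a retraction of every order. Take $f(y)=y_1$, $x=e_3$, $w=e_2$, and $v=se_1$ with $0\le s\le1$. Then
$$\hat f_x(u)=u_1\frac{\sin\|u\|}{\|u\|}=u_1-\frac{u_1(u_1^2+u_2^2)}6+\mathcal O(\|u\|^5),$$
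so $D^2P_x(v)[w,w]=-s/3+\mathcal O(s^3)$. At $y=R(v)$, we have $\nabla^2f_y=-\sin s\,\langle\cdot,\cdot\rangle$ and $\|J_vw\|=(\sin s)/s$. Hence
$$\big(J_v^*\nabla^2f_y-D^2P_x(v)\big)[w,w]=-\tfrac23s+\mathcal O(s^3),$$
which is not $\mathcal O(s^{p-1})$ as $s\to0$.

The example does not affect [10, Theorems 3.4 and 3.6], whose hypotheses concern only the increments. Theorem 4.2 supplies the verification that the second-order rate needs.

## 5 Conclusion and Future Directions

Both complexity theorems for $p$-RAR follow from two facts: a short increment ends at a stationary point, and every iteration before the last lowers one potential. The first fact also controls the only non-Euclidean term in the pullback Hessian, so the order of the retraction does not affect the rates. We leave two questions open.

- *Curvature-dependent constants.* For $R=\operatorname{Exp}$, how sharply can the constants in Theorem 4.2 be expressed through the curvature tensor and its derivatives?
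- *Rough retractions.* Section 4 differentiates $R$ only along fibers, and only $p+1$ times. Can the rates be retained with less regularity?
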